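# Tightened LP Relaxations of Some NP-Hard Problems Are Nearly as Hard to Approximate as Any Bounded LP

Claude

*Autonomous unpublished manuscript*

## Abstract

Průša and Werner reduced linear programming (LP) in linear time to the LP relaxations of set cover, set packing, facility location, maximum satisfiability, maximum independent set and multiway cut. Their theorem concerns the standard relaxation, solved exactly. We extend it to approximate solutions and to tighter relaxations.

Consider linear programs with integer data and variables in $[0,1]$, with error measured by the total constraint violation relative to the sum of the absolute coefficients. We reduce them to each of the six relaxations in linear time, losing only a constant factor in accuracy and preserving integer solutions. With an extra factor $O(\log(1/\varepsilon))$ in size, testing feasibility to error $\varepsilon$ reduces to approximating *any* bound between the LP optimum and the integer optimum, to relative error $\Omega(\varepsilon)$. For exact general LP, this takes quadratic time. However, a randomized linear-time reduction withstands all valid inequalities whose support is at most a small constant times the instance size. For metric facility location, the time bounds assume a sparse description of the costs.

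## 1 Introduction

A solver for a hard combinatorial problem rarely computes the exact optimum of the textbook LP relaxation. On large instances it stops at moderate accuracy. On difficult ones it strengthens the relaxation by cutting planes or by a lift-and-project hierarchy.

Take set cover. Its relaxation can be solved to relative error $\varepsilon$ in time $\tilde O(N/\varepsilon)$, where $N$ is the instance size [1, 18]. This dependence on $\varepsilon$ is nearly optimal for deterministic methods that access the instance by matrix-vector products [7]. One may still hope that combinatorial structure permits an approximation algorithm with no counterpart for general LP. One may also hope that some tighter relaxation is easier than the standard one, or that instances without integrality gap are easy.

Průša and Werner [14] ruled out such shortcuts for exact solution of the standard relaxations, by reducing general LP to them in linear time. Their reduction does not address these further possibilities. It shrinks the input polyhedron by a factor that can be exponentially small, which destroys accuracy. It also forces a variable to equal this factor, so no integer solution attains the threshold.

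We prove the following for all the problems in [14]. In the first two items, the input is a system $\mathbf{Ax}=\mathbf b$, $\mathbf x\in[0,1]^n$, with integer data of size $L$. The error of $\mathbf x$ is $\|\mathbf{Ax}-\mathbf b\|_1$ divided by the sum of the absolute values of all coefficients.

1. There is an $O(L)$-time reduction under which, for feasible inputs, relative error $\varepsilon$ in the relaxation gives error $O(\varepsilon)$ in the input (Theorem 4.1). For set cover, the instances are unweighted, every set has three elements and every element is in at most three sets. For this class there is also a converse (Theorem 4.2).
2. In time $O(L\log(1/\varepsilon))$, feasible inputs can be mapped to instances with no integrality gap, at the price of additional error $\varepsilon$. Hardness then extends to every bound between the LP optimum and the integer optimum, whether linear, semidefinite or combinatorial (Theorem 4.3). Every such bound is also P-hard (Theorem 4.5).
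3. For exact general LP, item 2 gives only quadratic time. Randomized linear time suffices if the tightening uses valid inequalities with at most $\delta N$ nonzero coefficients, where $N$ is the instance size and $\delta>0$ is a constant (Theorem 4.4).

Item 1 with $\varepsilon=0$ recovers the main theorem of [14]. Our metric facility location instances have connection costs 1 and 3, and are given by the list of pairs of cost 1. Writing out the full table squares the size, as in [14].

The closest further work is the following. The journal version [15] of [14] adds problems, such as three-dimensional matching, whose feasible sets represent scaled polytopes. De Loera and Onn [5] reduce polytopes to 3-way transportation polytopes in polynomial time, preserving integer points. Kyng, Wang and Zhang [12] reduce linear equations to approximate packing LPs. Ding, Kyng and Zhang [8] reduce polynomially bounded LPs to two-commodity flow in nearly linear time. The last two reductions lose polynomial factors in accuracy, in their respective error measures.

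Several of our tools are borrowed. Bitwise splitting of equations with carries appears in [11, 8]. Linking copies of a variable by an expander is due to Papadimitriou and Yannakakis [13]. Checking a sum by a flow is in the spirit of superconcentrators [17]. Relaxations by sparse inequalities were studied in [2, 6], and building local distributions by peeling an expander is a standard method for integrality gaps, e.g. [3]. The gadgets in §3 are adapted from [14].

In §2 we bring the input to a normal form. In §3 we encode the normal form in the six problems, and §4 assembles the main theorems.

## 2 Box Feasibility Problem

The *box feasibility problem* (BF) is the system

$$\mathbf{Ax}=\mathbf b,\qquad \mathbf x\in[0,1]^n, \tag{2.1}$$

where $\bar{\mathbf A}=[\mathbf A\,|\,\mathbf b]$ is an integer matrix and $\mathbf A$ has no zero row or column. Define its size, its weight and the error of a point $\mathbf x\in[0,1]^n$ by

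$$L=\sum_{i,j}\lceil\log_2(|\bar a_{ij}|+1)\rceil,\qquad W=\sum_{i,j}|\bar a_{ij}|,\qquad \operatorname{err}(\mathbf x)=\frac{\|\mathbf{Ax}-\mathbf b\|_1}{W}.$$

An inequality $\mathbf a^T\mathbf x\le\beta$, such as a threshold on an objective, can be written as $\mathbf a^T\mathbf x+(\|\mathbf a\|_1+|\beta|)s=\beta$ with $s\in[0,1]$. This changes $L$ and $W$ by constant factors.

For exact solution, the box is no restriction. Deciding whether a rational LP attains a given threshold reduces in linear time to feasibility of a system $\mathbf{Ax}=\mathbf 1$, $\mathbf x\ge\mathbf 0$, with a 0-1 matrix [14, §2.1]. Such a system is an instance of (2.1).

Operations on indices, including drawing a random index, take unit time. When we decode a solution, we count arithmetic operations and comparisons on its coordinates.

All systems in this section have variables in $[0,1]$. The *violation* $\operatorname{viol}(\cdot)$ of a point is the sum of the absolute residuals of the equations. A *reduction with loss $\lambda$* from a system $X$ to a system $Y$ is equipped with a linear-time decoding map from points of $Y$ to points of $X$, such that:

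- decoding multiplies the violation by at most $\lambda$;
- every solution of $X$ is the decoding of a solution of $Y$;
- every 0-1 solution of $X$ is the decoding of a 0-1 solution of $Y$.

Such reductions compose, and their losses multiply.

### 2.1 From Integer to Binary Coefficients

A *balance system* consists of equations $\pm\xi_1\pm\dots\pm\xi_r=0$, where each term $\xi_p$ is a variable or the constant 1. Terms may repeat, and every variable occurs somewhere. The size of the system is its total number of terms. It is *$\kappa$-bounded* if each equation has at most $\kappa$ terms and each variable has at most $\kappa$ occurrences.

We need a finer size measure for (2.1). Let $\ell$ be the number of nonzero bits in all entries of $\bar{\mathbf A}$, plus the sum over the rows of the largest bit length in the row. Then $\ell\le2L$ and $\ell\le 2W$. We store each entry as a sign and the list of positions of its nonzero bits. Conversion to this form takes time $O(L)$.

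**Theorem 2.1.** *BF reduces in time $O(\ell)$ to a balance system, with loss $2W/\ell$.*

*Proof.* We write the high bits of each coefficient in unary and use carries only for the low bits. Choose an integer $h\ge0$ with $W/\ell<2^h\le2W/\ell$. This takes time $O(\ell)$, since $W$ can be accumulated in a binary counter.

Fix a row and write it as $\sum_{j=1}^{n+1}a_jx_j=0$, where $x_{n+1}$ is the constant 1. Let $k$ be the minimum of $h$ and the largest bit length in the row. Write

$$|a_j|=2^kq_j+\sum_{t<k}2^t\beta_{jt},\qquad \beta_{jt}\in\{0,1\}.$$

Then $q_j=\lfloor|a_j|/2^h\rfloor$, both sides being zero if $k<h$. Put

$$F_t=\sum_j\operatorname{sgn}(a_j)\beta_{jt}x_j\quad(t<k),\qquad F_k=\sum_j\operatorname{sgn}(a_j)q_jx_j.$$

The row now reads $\sum_{t\le k}2^tF_t=0$.

For $t<k$, let $n_t$ be the number of nonzero terms of $F_t$. Set $m_0=0$ and $m_{t+1}=\lceil(m_t+n_t)/2\rceil$. Using new variables, define the carries $C_t=\sum_{l=1}^{m_t}(u_{tl}-u'_{tl})$. Replace the row by

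$$F_t+C_t-2C_{t+1}=0\quad(0\le t<k),\qquad F_k+C_k=0. \tag{2.2}$$

Integer multiples are written as repeated terms, and empty equations are dropped.

Summing $2m_{t+1}\le m_t+n_t+1$ gives $\sum_tm_t\le\sum_{t<k}n_t+k$. Over all rows, the numbers $q_j$ sum to at most $W/2^h<\ell$. So the size and the time are $O(\ell)$.

The sum of the equations (2.2) with multipliers $2^t\le2^h$ is the original row. Hence keeping $\mathbf x$ and discarding the carries has loss at most $2^h$.

Conversely, given a solution $\mathbf x$, define values $C_0=0$ and $C_{t+1}=(F_t+C_t)/2$. By induction $|C_t|\le m_t$, so the new variables can realize these values. The last equation of (2.2) holds because the row does. If $\mathbf x$ is 0-1, then $C_k=-F_k$ and $C_t=2C_{t+1}-F_t$ are integers by downward induction. The new variables can then be chosen 0-1. □

**Example 1.** For the single equation $5x_1-3x_2=2$ we have $W=10$, $\ell=8$ and $h=1$. The output is

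$$x_1-x_2-2(u-u')=0,\qquad 2x_1-x_2-1+(u-u')=0.$$

**Lemma 2.1.** *For every $r\ge1$ one can construct in time $O(r)$ a multigraph $G_r$ on $r$ vertices, with degrees at most 96, in which at least $\min\{|U|,r-|U|\}$ edges leave each vertex set $U$.*

*Proof.* The Margulis–Gabber–Galil graph on $\mathbb Z_q\times\mathbb Z_q$ is 8-regular, is defined by fixed affine maps, and has second eigenvalue at most $5\sqrt2$ for every $q$ ([9], [10, §8]). Its edge expansion is therefore at least $(8-5\sqrt2)/2>1/3$. Take $q=\lceil\sqrt r\,\rceil$. Contract the vertices into $r$ nonempty classes of size at most 4, delete the loops and triple every edge. □

**Theorem 2.2.** *Every balance system reduces in linear time to a 193-bounded balance system, with loss 1.*

*Proof.* First we shorten the equations. For an equation with signed terms $\tau_1,\dots,\tau_r$, orient $G_r$ arbitrarily. Give each edge $e$ the flow $\varphi_e-\varphi'_e$, using two new variables. Replace the equation by

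$$\tau_v+\sum_{e\text{ entering }v}(\varphi_e-\varphi'_e)-\sum_{e\text{ leaving }v}(\varphi_e-\varphi'_e)=0,\qquad v=1,\dots,r.$$

These equations sum to the old one, so the loss is 1. If the old equation holds, then $|\sum_{v\in U}\tau_v|\le\min\{|U|,r-|U|\}$ for every $U$. By Lemma 2.1 and the max-flow min-cut theorem, a suitable flow with values in $[-1,1]$ exists. It can be chosen integral if the $\tau_v$ are integers.

Next we limit the occurrences. Replace a variable with $r$ occurrences by copies $\xi_1,\dots,\xi_r$, one per occurrence. Add the equation $\xi_u-\xi_v=0$ for each edge $uv$ of $G_r$. Solutions lift by copying, and we decode by taking a median $\mu$ of the copies.

For $t>\mu$, the set $\{v:\xi_v>t\}$ has at most $r/2$ elements, so its size is at most the number of edges leaving it. The same holds for $\{v:\xi_v<t\}$ when $t<\mu$. Integration over $t$ gives

$$\sum_v|\xi_v-\mu|\le\sum_{uv\in E(G_r)}|\xi_u-\xi_v|.$$

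Thus the residuals of the added equations pay for replacing all copies by $\mu$, and the loss is again 1. □

Our normal form is

$$z(s):=\sum_{i\in s}z_i=1\quad(s\in S),\qquad \mathbf z\in[0,1]^I, \tag{2.3}$$

where $S\subseteq2^I$ is a family of nonempty *rows*. We write $N=|I|$. Two variables are *adjacent* if they share a row. We call (2.3) *normal* if:

- **(N1)** each variable lies in exactly three rows, and two variables share at most one row;
- **(N2)** the variables are given colors $1,2,3$, distinct within each row;
- **(N3)** every clique of the adjacency graph is contained in a row.

In particular, rows have at most three variables and $N\le|S|\le3N$.

The next theorem also preserves a property needed for cutting planes. Call a solution of a system *$r$-locally integral* if, for every set $T$ of at most $r$ equations, it is the mean of a random 0-1 vector that always satisfies $T$.

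**Theorem 2.3.** *For fixed $\kappa\ge2$, a $\kappa$-bounded balance system reduces in linear time to a normal system, with loss $\kappa$. If the input has an $r$-locally integral solution, so does the output.*

*Proof.* There are four steps.

*Step 1.* Consider an equation with $K$ terms, written as $\sum_{p\in P}\xi_p=\sum_{p\in Q}\xi_p$. We let the two sides meet in $K$ slots. Introduce variables $f_{pt}$ and $g_t$ for $t=1,\dots,K$, with the rows

$$g_t+\sum_{p\in P}f_{pt}=1,\qquad g_t+\sum_{p\in Q}f_{pt}=1.$$

For a constant term $p$, add the row $\sum_tf_{pt}=1$. For a variable term, introduce $\bar\xi_p$ and add

$$\xi_p+\bar\xi_p=1,\qquad \bar\xi_p+\sum_tf_{pt}=1.$$

The residual of the equation is a signed sum of the residuals of these rows, so the loss is 1. A solution lifts by the affine formulas

$$\bar\xi_p=1-\xi_p,\qquad f_{pt}=\frac{\xi_p}{K},\qquad g_t=1-\frac1K\sum_{p\in P}\xi_p. \tag{2.4}$$

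In a 0-1 solution of the equation, both sides have the same number $\nu$ of terms equal to 1. Choose $\nu$ slots uniformly at random. On each side, match these terms to the chosen slots uniformly at random. Let $f$ indicate the matchings, let $g$ indicate the unused slots, and put $\bar\xi_p=1-\xi_p$. This is a 0-1 lift, and its mean is (2.4).

Now suppose the input solution is $r$-locally integral. Any $r$ rows come from at most $r$ equations. Draw a 0-1 vector for those equations and apply the random lift to them. Draw all other new variables independently, with means given by (2.4) at the input solution. Since (2.4) is affine, the mean of the whole vector is the lift of the input solution. Hence this lift is $r$-locally integral.

*Step 2.* While some row $z_1+z_2+\dots+z_k=1$ has $k>3$, replace it by

$$z_1+z_2+y=1,\qquad y+y'=1,\qquad y'+z_3+\dots+z_k=1.$$

The loss is 1. The lift $y'=1-y=z_1+z_2$ is affine and preserves 0-1 solutions. Local integrality is preserved as in Step 1. Each variable now lies in at most $\kappa$ rows.

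*Step 3.* Replace a variable $z$ lying in $k$ rows by copies $z_1,\dots,z_k$, one in each row. Add new variables $y_i$ and rows $z_i+y_i=1$, $y_i+z_{i+1}=1$ for $i<k$. Decode $z=z_1$. Each $|z_i-z_1|$ is at most the violation of this chain, so the loss is at most $\kappa$. The rows inherited from Step 2, which we call *main rows*, are now disjoint. Every variable lies in at most three rows.

*Step 4.* Take three disjoint copies of the system, as in [14, Lemma 3.1]. For each variable $z$ lying in $k<3$ rows, add $3-k$ new variables. Join each such variable $y$ to the three copies of $z$ by the rows $y+z^{(c)}=1$, $c=1,2,3$. Decode from the first copy, with loss 1.

In Steps 3 and 4, every variable lifts to a copy or the complement of an earlier variable. The added linking rows then hold identically. So solutions, 0-1 solutions and local integrality are preserved.

Property (N1) holds by construction. For (N2), color the variables of each main row distinctly, and give each $y_i$ from Step 3 a color different from those of $z_i$ and $z_{i+1}$. Use the same coloring in all three copies. A variable from Step 4 then has neighbors of only one color, and receives another.

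For (N3), note that the neighbors of any linking variable from Step 3 or 4 are pairwise nonadjacent. So every triangle lies in a main row. □

**Theorem 2.4.** *BF reduces in time $O(\ell)$ to a normal system, preserving solutions and 0-1 solutions, so that every point $\mathbf z$ decodes to a point $\mathbf x$ with $\operatorname{err}(\mathbf x)=O(\operatorname{viol}(\mathbf z)/N)$.*

*Proof.* Theorems 2.1–2.3 together have loss $O(W/\ell)$, and $N=O(\ell)$. □

### 2.2 From Fractional to Integer Solutions

A feasible BF instance need not have a 0-1 solution. We give two remedies. The first uses binary expansion and introduces a small error.

**Theorem 2.5.** *Given a BF instance and $0<\varepsilon\le1/2$, one can construct in time $O(L\log(1/\varepsilon))$ a BF instance with $\ell'=O(L\log(1/\varepsilon))$ and the following properties. If the input is feasible, the output has a 0-1 solution. Every point $\mathbf x'$ of the output yields in linear time a point $\mathbf x$ with $\operatorname{err}(\mathbf x)\le5\operatorname{err}(\mathbf x')+\varepsilon$.*

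*Proof.* Let $k=\lceil\log_2(1/\varepsilon)\rceil+2$ and $Q=2^k-1$. Let $g_i$ be the bit length of $\|\mathbf a_i\|_1$, where $\mathbf a_i$ is row $i$ of $\mathbf A$. The new equations are

$$\sum_j\sum_{l=0}^{k-1}2^la_{ij}x_{jl}+\sum_{t=0}^{g_i-1}2^t(s_{it}-s'_{it})=Qb_i.$$

Multiplication by $2^l$ does not change the number of nonzero bits, and $\sum_ig_i\le L$. Hence $\ell'$ and the time are $O(kL)$.

Given a solution $\mathbf x$, let the $x_{jl}$ be the bits of an integer nearest to $Qx_j$. The first sum then differs from $Qb_i$ by an integer of absolute value at most $\|\mathbf a_i\|_1/2$. A 0-1 choice of the $s_{it},s'_{it}$ cancels it.

Decode by $x_j=\sum_l2^lx_{jl}/Q\in[0,1]$. Since $2^{g_i}\le2\|\mathbf a_i\|_1$, the slack sums have total absolute value at most $2W$, and the new weight is at most $(Q+4)W$. Therefore

$$Q\,\|\mathbf{Ax}-\mathbf b\|_1\le(Q+4)W\operatorname{err}(\mathbf x')+2W.$$

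Divide by $QW$ and use $2/Q\le\varepsilon$. □

The second remedy is exact and has linear size, but gives only local integrality. We add correction terms that the whole system forces to vanish, although no small subsystem does.

**Theorem 2.6.** *For every $\kappa\ge1$ there are $\kappa'$ and $\delta_0>0$ with the following property. A $\kappa$-bounded balance system with $m$ equations can be transformed, in randomized time $O(m)$, into a $\kappa'$-bounded one with $3m$ equations that is feasible iff the input is. If the input is feasible, then with probability at least $0.9$ the output has a $\delta_0m$-locally integral solution.*

*Proof.* Write the input as $B_e(\boldsymbol\xi)=0$, $e=1,\dots,m$. Put $D=10\kappa+10$. Draw independent uniform permutations $\rho_1,\dots,\rho_D,\pi_1,\dots,\pi_D$ of $\{1,\dots,m\}$. Introduce *signed variables* $w_e,w'_e$, each standing for the difference of two new variables in $[0,1]$. For each $e$, output

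$$B_e(\boldsymbol\xi)+\sum_{l=1}^Dw_{\rho_l(e)}=0, \tag{2.5a}$$

$$w'_e+\sum_{l=1}^Dw_{\pi_l(e)}=0, \tag{2.5b}$$

$$w_e-\sum_{l=1}^Dw'_{\pi_l^{-1}(e)}=0. \tag{2.5c}$$

This system is $O(D)$-bounded. Equations (2.5b) and (2.5c) have the form $\mathbf w'=-\Pi\mathbf w$ and $\mathbf w=\Pi^T\mathbf w'$. They imply $(\mathbf I+\Pi^T\Pi)\mathbf w=\mathbf 0$, so $\mathbf w=\mathbf w'=\mathbf 0$. Hence feasibility is unchanged, for every choice of the permutations.

*Expansion.* Call the $D$ summands indexed by $l$ the *ports* of an equation. Put $\delta_0=(800\mathrm eD^22^D)^{-1}$, where $\mathrm e$ is Euler's number. We claim that, with probability at least $0.9$, the ports of any $t\le\delta_0m$ equations contain at least $0.9Dt$ distinct signed variables.

The ports of (2.5c) use different variables from those of (2.5a) and (2.5b). So it suffices to prove the claim for these two families separately. Fix $t$ equations in one family and reveal their ports one at a time. Each port is uniform over at least $m/2$ values, so it repeats an earlier variable with conditional probability at most $2Dt/m\le1$. Since $D\ge20$, the probability of $Dt/10$ or more repeats is at most $2^{Dt}(2Dt/m)^{2t}$.

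There are at most $(2\mathrm em/t)^t$ choices of the equations. The failure probability for this $t$ is therefore at most

$$(8\mathrm eD^22^Dt/m)^t\le100^{-t}.$$

Summing over $t$ and both families proves the claim.

*Ordering.* Assume the expansion holds, and let $T$ be a set of $t$ equations, $1\le t\le\delta_0m$. At least $0.8Dt$ signed variables occur exactly once among its ports. At most $t$ of them are also the leading term of an equation (2.5b) or (2.5c) in $T$. So some equation has at least $0.8D-1$ ports whose variables have no other occurrence in $T$. Put this equation last and recurse.

In the resulting order, each equation has $f\ge0.8D-1$ *fresh* ports. Their variables occur once in that equation and in no earlier one.

*Rounding.* Fix a solution $\boldsymbol\xi^*$ of the input, and extend it by giving every new $[0,1]$-variable the value $1/2$. This solution of (2.5) does not depend on $T$. We represent it as the required mean.

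Draw a 0-1 vector $\boldsymbol\xi$ with mean $\boldsymbol\xi^*$. Process $T$ in order, maintaining that each assigned signed variable lies in $\{-1,0,1\}$ and has mean zero. At the current equation, set every unassigned signed variable that is not fresh to zero. Let $R$ be the sum of all terms other than the fresh ports. Then $R$ is an integer with mean zero, and

$$|R|\le\kappa+0.2D+1\le0.8D-1\le f.$$

Choose $|R|$ fresh ports uniformly at random and give them the value $1$ or $-1$ that cancels $R$. Set the other fresh ports to zero. The equation now holds, and each fresh variable has mean $\pm\mathbb E[R]/f=0$.

Finally, set all remaining signed variables to zero. Represent the signed value $1$ by the pair $(1,0)$ and $-1$ by $(0,1)$. Represent $0$ by $(0,0)$ or $(1,1)$, with equal probability. Both entries of every pair then have mean $1/2$. □

### 2.3 P-hardness

**Theorem 2.7.** *It is P-hard, under log-space reduction, to distinguish normal systems with a 0-1 solution from normal systems with no solution.*

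*Proof.* We use the encoding of the circuit value problem from [16, 14]. The circuit may be assumed to consist of NOT and binary OR gates, with bounded fan-out.

Fix the inputs to their values and the output to 1. Encode a NOT gate by $x_k+x_i-1=0$ and an OR gate by

$$x_k-x_i-u=0,\qquad x_k-x_j-v=0,\qquad x_i+x_j-x_k-w=0,$$

with new variables $u,v,w\in[0,1]$. By induction, every gate variable in a solution equals the value of its gate, and the slacks are then 0-1. So this bounded balance system has a 0-1 solution if the circuit accepts, and no solution otherwise. Apply Theorem 2.3, whose steps are local replacements computable with a constant number of counters. □

## 3 Reductions to LP Relaxations

Fix a normal system (2.3). For each problem, we construct in time $O(N)$ an instance and a threshold $d$ with $0<d\le32N$. The constructions also run in logarithmic space.

The *gap* of a feasible point of the relaxation with objective value $v$ is $v-d$ for minimization and $d-v$ for maximization. Each construction has three properties.

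- **(A)** From every feasible point one can read off $\mathbf z\in[0,1]^I$ whose violation is at most three times the gap. In particular, the gap is nonnegative.
- **(B)** An affine map $\Lambda$ sends solutions of (2.3) to feasible points of value $d$, and 0-1 solutions to integer points.
- **(C)** For every set $U$ of LP variables, there is a set $T$ of at most $3|U|$ rows with the following property. If $\mathbf z\in\{0,1\}^I$ satisfies $T$, then $\Lambda(\mathbf z)$ agrees on $U$ with an integer feasible point.

In (A) it suffices to find $\mathbf z\ge\mathbf 0$, because lowering a coordinate greater than 1 to 1 cannot increase the violation. We repeatedly use the following consequence of (N1):

$$\sum_{i\in I}z_i=\frac{|S|}3+\frac13\sum_{s\in S}(z(s)-1). \tag{3.1}$$

### 3.1 Set Cover

Take the ground set $S$ and, for each $i\in I$, the set $\{s:i\in s\}$ with unit cost. The relaxation is

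$$\min\sum_iz_i\quad\text{s.t.}\quad z(s)\ge1\ \ (s\in S),\qquad\mathbf z\ge\mathbf 0.$$

**Proposition 3.1.** *Properties (A)–(C) hold with $d=|S|/3$.*

*Proof.* By (3.1), the gap equals $\operatorname{viol}(\mathbf z)/3$. Let $\Lambda$ be the identity. For (C), let $T$ consist of the rows meeting $U$, and set all variables outside $U$ to 1. □

Every set has three elements, and every element lies in at most three sets. If either number is lowered to two, one obtains fractional edge cover or vertex cover, which reduce to bipartite matching.

### 3.2 Set Packing and Maximum Independent Set

For set packing, use the same sets with unit weights. The relaxation is

$$\max\sum_iz_i\quad\text{s.t.}\quad z(s)\le1\ \ (s\in S),\qquad\mathbf z\ge\mathbf 0.$$

For independent set, use the adjacency graph with unit weights. As in [14], the relaxation requires $\sum_{i\in K}z_i\le1$ for every clique $K$. By (N3), the two relaxations have the same feasible set.

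**Proposition 3.2.** *For both problems, (A)–(C) hold with $d=|S|/3$.*

*Proof.* Argue as in Proposition 3.1, but set the variables outside $U$ to 0. □

### 3.3 Facility Location

The facilities are $I$, each with opening cost 1, and the cities are $S$. Put $c_{is}=1$ if $i\in s$. Otherwise put $c_{is}=\infty$ in the non-metric version and $c_{is}=3$ in the metric version. The latter costs extend to a metric, with distance 2 between any two facilities and any two cities. In both versions, only the pairs of cost 1 are listed. The relaxation is

$$\min\sum_iy_i+\sum_{i,s}c_{is}x_{is}\quad\text{s.t.}\quad\sum_ix_{is}=1,\qquad0\le x_{is}\le y_i.$$

**Proposition 3.3.** *For both versions, (A)–(C) hold with $d=4|S|/3$.*

*Proof.* City $s$ pays at least $1+2\max\{0,1-y(s)\}$. By (3.1), the gap is at least

$$\sum_s\Big(\tfrac13(y(s)-1)+2\max\{0,1-y(s)\}\Big)\ge\tfrac13\operatorname{viol}(\mathbf y).$$

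Define $\Lambda$ by $y_i=z_i$, with $x_{is}=z_i$ for $i\in s$ and $x_{is}=0$ otherwise.

For (C), let $T$ contain each row $s$ with some $x_{is}\in U$, and each row containing some $i$ with $y_i\in U$. Open every facility except those with $y_i\in U$ and $z_i=0$. Assign each city $s\in T$ to the unique $i\in s$ with $z_i=1$. Assign any other city $s$ to any $i\in s$; all of these are open. □

### 3.4 Maximum Satisfiability

Take a clause $\bigvee_{i\in s}v_i$ of weight 2 for each $s\in S$, and a clause $\neg v_i$ of weight 3 for each $i\in I$. The relaxation, with all variables in $[0,1]$, is

$$\max\ 2\sum_sy_s+3\sum_iy'_i\quad\text{s.t.}\quad y_s\le z(s),\qquad y'_i\le1-z_i.$$

**Proposition 3.4.** *Properties (A)–(C) hold with $d=3N+|S|$.*

*Proof.* Since $2\min\{1,t\}-t=1-|t-1|$, the objective is at most

$$3N+\sum_s\big(2\min\{1,z(s)\}-z(s)\big)=d-\operatorname{viol}(\mathbf z).$$

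Let $\Lambda$ extend $\mathbf z$ by $y_s=1$ and $y'_i=1-z_i$. For (C), take $T=\{s:y_s\in U\}$ and set $y_s=0$ for $s\notin T$. □

### 3.5 Multiway Cut

We use three terminals $1,2,3$. The relaxation [4] assigns to each vertex $u$ a probability vector $\mathbf x_u\in\mathbb R^3$, with terminal $t$ fixed to the $t$th unit vector. It minimizes

$$\frac12\sum_{uv\in E}c_{uv}\|\mathbf x_u-\mathbf x_v\|_1.$$

Each absolute value is represented by an LP variable bounding it from above.

Create a vertex $u_s$ for each row and a vertex $w_i$ for each variable. For $i\in s$, let $a$ be the color of $i$ and let $\Delta=\mathbf x_{w_i}-\mathbf x_{u_s}$. With colors taken modulo 3, put

$$G_{is}=\|\Delta\|_1-\Delta_{a+1}+\Delta_{a+2}\ \ge\ |\Delta_a|.$$

Let $H_s$ be the sum of $x_{u_s,t}$ over the colors $t$ absent from $s$. Put

$$F=\sum_{s}\Big(H_s+\sum_{i\in s}G_{is}\Big).$$

We realize $F$ as a cut objective, up to a constant. Each norm is given by an edge $u_sw_i$ of cost 2. The rest of $F$ is $\sum_{u,t}\lambda_{ut}x_{ut}$, where $u$ ranges over the non-terminals, the $\lambda_{ut}$ are integers in $[-3,3]$, and $0\le\sum_t\lambda_{ut}\le2$. Join $u$ to terminal $t$ by an edge of cost $4-\lambda_{ut}\in\{1,\dots,7\}$. The three terminal edges at $u$ contribute

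$$\sum_t(4-\lambda_{ut})(1-x_{ut})=8-\sum_t\lambda_{ut}+\sum_t\lambda_{ut}x_{ut}.$$

**Proposition 3.5.** *Properties (A)–(C) hold with $d=\sum_u(8-\sum_t\lambda_{ut})$.*

*Proof.* The gap is at least $F$. Read off $z_i=x_{w_i,a}$, where $a$ is the color of $i$. Since the coordinates of $\mathbf x_{u_s}$ sum to 1, we have $|z(s)-1|\le H_s+\sum_{i\in s}G_{is}$. This proves (A).

Define $\Lambda$ as follows. Put $x_{u_s,t}=z_i$ if $i\in s$ has color $t$, and $x_{u_s,t}=0$ if $t$ is absent from $s$. Give $w_i$ the coordinates $(z_i,1-z_i,0)$, in the order $(a,a+1,a+2)$.

If $z(s)=1$, then $H_s=0$, and for each $i\in s$ we have $\Delta_a=0$ and $\Delta_{a+1}=-\Delta_{a+2}=x_{u_s,a+2}\ge0$. Hence $G_{is}=0$. The signs of all differences along edges are fixed, so the absolute values are affine in $\mathbf z$ too. This proves (B).

For (C), let $T$ contain $s$ whenever $U$ contains a variable of $u_s$ or of an edge at $u_s$. Label all vertices $w_i$, and the vertices $u_s$ with $s\in T$, according to $\Lambda(\mathbf z)$. Label the others arbitrarily. □

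## 4 Final Hardness Results

Each theorem below, except Theorem 4.2, holds for every problem in §3, with facility location costs listed as in §3.3. The *relative gap* of a point is its gap divided by $d$. The letter $C\ge1$ denotes a sufficiently large absolute constant.

**Theorem 4.1.** *Given a BF instance of size $L$, one can construct in time $O(L)$ an instance of the problem and a threshold $d$ such that:*

1. *if the input is feasible, the LP optimum is $d$;*
2. *if the input has a 0-1 solution, the integer optimum is $d$;*
3. *every feasible point of the relaxation has relative gap $\gamma\ge0$, and yields in time $O(L)$ a point $\mathbf x\in[0,1]^n$ with $\operatorname{err}(\mathbf x)\le C\gamma$.*

*Proof.* Apply Theorem 2.4 and then §3. Items 1 and 2 follow from (A) and (B). By (A), $\operatorname{viol}(\mathbf z)\le3\gamma d\le96\gamma N$, which gives item 3. □

The next theorem justifies our error measure. Together with Theorem 4.1, it shows that BF and a very restricted set cover relaxation have the same complexity at every accuracy, up to constant factors in size and error.

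**Theorem 4.2.** *Consider unweighted set cover in which every set has one to three elements and every element lies in one to three sets. Finding a $(1+\varepsilon)$-approximate fractional cover reduces in linear time to finding a point of error $\varepsilon/C$ in a feasible BF instance.*

*Proof.* Let $\mathbf M$ be the incidence matrix, with $m$ rows for the elements. Consider the system

$$\mathbf{Mz}-2\mathbf s=\mathbf 1,\qquad\mathbf M^T\mathbf y+\mathbf t=\mathbf 1,\qquad\mathbf 1^T\mathbf z-\mathbf 1^T\mathbf y=0,$$

with all variables in $[0,1]$. It is feasible by LP duality, and its size and weight are $O(m)$.

Suppose a point violates the three groups by $\eta_1,\eta_2,\eta_3$. Raising coordinates of $\mathbf z$ by at most $\eta_1$ in total gives a fractional cover. Lowering coordinates of $\mathbf y$ by at most $\eta_2$ in total gives a dual feasible point. By weak duality, the cover exceeds the optimum by at most $\eta_1+\eta_2+\eta_3=O(m\varepsilon/C)$. The optimum is at least $m/3$. □

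A *bound* is any function $\beta$ that assigns to each instance a number between its LP optimum and its integer optimum, inclusive. Examples are the values of cutting-plane closures and of all levels of the Sherali–Adams and Lasserre hierarchies over the standard relaxation.

**Theorem 4.3.** *Given a BF instance of size $L$ and $0<\varepsilon\le1/2$, one can construct in time $O(L\log(1/\varepsilon))$ an instance of the problem and a threshold $d$ such that:*

1. *if the input is feasible, the LP optimum and the integer optimum both equal $d$;*
2. *every feasible point of the relaxation with relative gap $\gamma$ yields, in the same time, a point $\mathbf x\in[0,1]^n$ with $\operatorname{err}(\mathbf x)\le C\gamma+\varepsilon$.*

*Consequently, estimating any bound $\beta$ to relative error $\varepsilon/(3C)$ distinguishes feasible inputs from inputs in which every point has error greater than $2\varepsilon$. Exact general LP reduces in quadratic time to deciding whether $\beta=d$.*

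*Proof.* Compose Theorem 2.5, Theorem 2.4 and §3. Since Theorem 2.4 takes time linear in $\ell'$, this gives the time bound and both items.

If the input is feasible, then $\beta=d$. If every point has error greater than $2\varepsilon$, then the LP optimum has relative gap greater than $\varepsilon/C$. The value $\beta$ is at least as far from $d$, so the stated estimate separates the two cases.

For the last claim, first reduce general LP to BF. The minimum of $\|\mathbf{Ax}-\mathbf b\|_1$ over the box is attained at a point determined by $n$ independent equations of the forms $\mathbf a_i^T\mathbf x=b_i$, $x_j=0$ and $x_j=1$. By Cramer's rule, a positive minimum is at least the reciprocal of the largest absolute subdeterminant of $\mathbf A$. Both this subdeterminant and $W$ are at most $\prod_{i,j}(|\bar a_{ij}|+1)\le2^L$. So every point of an infeasible input has error at least $4^{-L}$. Take $\varepsilon=4^{-L-1}$. □

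**Remark 1.** In this construction, every solution of the input is within $\varepsilon$, in the maximum norm, of the decoding of an integer optimum. For reductions with this property, the size bound is optimal. Indeed, the system $x_j-x'_j=0$, $j=1,\dots,n$, has $L=2n$ and requires at least $(2\varepsilon)^{-n}$ such optima. For $\varepsilon\le1/4$, this takes $\Omega(L\log(1/\varepsilon))$ binary variables.

We do not know how to make the last claim of Theorem 4.3 linear. For sparse cutting planes, linear time is possible.

**Theorem 4.4.** *There are a constant $\delta>0$ and a randomized linear-time reduction that maps a rational LP with a threshold to an instance of the problem, of size $\Theta(N)$, and a number $d$, such that:*

1. *if the input LP does not attain its threshold, the optimum of the relaxation is strictly worse than $d$;*
2. *if it does, then with probability at least $0.9$ the optimum is $d$, even after adding all linear inequalities that are valid for the integer feasible points and have at most $\delta N$ nonzero coefficients.*

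*Thus exact general LP reduces in randomized linear time to every relaxation obtained by adding any family of such inequalities.*

*Proof.* Reduce the input to BF. Apply Theorems 2.1, 2.2, 2.6 and 2.3, in this order, and then §3. Every step preserves feasibility and infeasibility, so item 1 follows from (A).

Suppose the input attains its threshold. Let $m$ be the number of equations to which Theorem 2.6 is applied, so that $N=O(m)$. With probability at least $0.9$, the normal system has a $\delta_0m$-locally integral solution $\mathbf z^*$. Choose $\delta$ so that $3\delta N\le\delta_0m$.

By (B), the point $\Lambda(\mathbf z^*)$ is feasible and has value $d$. Consider a valid inequality with support $U$, $|U|\le\delta N$, and let $T$ be the rows given by (C). Write $\mathbf z^*$ as the mean of a random 0-1 vector $\mathbf z$ satisfying $T$. By (C), $\Lambda(\mathbf z)$ always satisfies the inequality. Since $\Lambda$ is affine, so does $\Lambda(\mathbf z^*)$. This point does not depend on the inequality, so it satisfies all of them. □

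**Theorem 4.5.** *For every bound $\beta$, deciding whether $\beta$ equals a given threshold is P-hard under log-space reduction.*

*Proof.* Compose Theorem 2.7 with §3. If the normal system has a 0-1 solution, both optima equal $d$, and so does $\beta$. If it has no solution, the LP optimum is strictly worse than $d$, and so is $\beta$. □

## References

[1] Z. Allen-Zhu and L. Orecchia. Nearly linear-time packing and covering LP solvers. *Math. Program.*, 175, 2019.

[2] S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2, 2006.

[3] S. Benabbas, K. Georgiou, A. Magen, and M. Tulsiani. SDP gaps from pairwise independence. *Theory of Computing*, 8, 2012.

[4] G. Călinescu, H. Karloff, and Y. Rabani. An improved approximation algorithm for multiway cut. In *STOC*, 1998.

[5] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. on Optimization*, 17(3), 2006.

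[6] S. S. Dey, M. Molinaro, and Q. Wang. Approximating polyhedra with sparse inequalities. *Math. Program.*, 154, 2015.

[7] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[8] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.

[9] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.*, 22(3), 1981.

[10] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43(4), 2006.

[11] A. Itai. Two-commodity flow. *J. of ACM*, 25(4), 1978.

[12] R. Kyng, D. Wang, and P. Zhang. Packing LPs are hard to solve accurately, assuming linear equations are hard. In *SODA*, pages 279–296, 2020.

[13] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

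[14] D. Průša and T. Werner. LP relaxations of some NP-hard problems are as hard as any LP. In *SODA*, 2017.

[15] D. Průša and T. Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM J. on Optimization*, 29(3), 2019.

[16] L. Trevisan and F. Xhafa. The parallel complexity of positive linear programming. *Parallel Processing Lett.*, 8(4), 1998.

[17] L. G. Valiant. Graph-theoretic properties in computational complexity. *J. Comput. Syst. Sci.*, 13(3), 1976.

[18] D. Wang, S. Rao, and M. W. Mahoney. Unified acceleration method for packing and covering problems via diameter reduction. In *ICALP*, 2016.
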